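\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ew}{\mathsf{E}}
\newcommand{\Pw}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Lr}{L_{\mathrm{row}}}
\newcommand{\Lc}{L_{\mathrm{col}}}
\newcommand{\nor}{\mathrm{nor}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}

\title{How Much Rank Can a Learned Laplacian Recover?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive and implicit regularization (AIR) completes a matrix while learning a row Laplacian and a column Laplacian, and was proposed as a way to capture a low-rank prior. We ask how well the \emph{best} pair of Laplacians completes a random $n\times n$ matrix of rank $r$, even when the pair is chosen with knowledge of the missing entries. For a missing patch, the best relative squared error is $(1-\sqrt{2\ln n/r})_+^2+o(1)$, so there is a sharp threshold at rank $2\ln n$. For randomly missing entries, the barrier again has order $\ln n$. For every pattern that hides a constant fraction of the entries, no pair does asymptotically better than the zero matrix once $r\gg\ln^4n$. The cause is the combinatorial Laplacian. With a normalized Laplacian, the best error tends to zero for all $r=o(n)$ as soon as a constant fraction of each column is observed, and a missing patch is recovered exactly up to linear rank.
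\end{abstract}

\section{Introduction}
Low rank and self-similarity are two common priors for images and rating data. The first says that each row is a linear combination of a few others. The second, usually imposed through a Dirichlet energy (DE), says that each row is close to an average of its neighbors in a graph. Li, Sun, Wang and Wang \cite{air} connect the two in AIR, which trains a row graph and a column graph together with a deep matrix factorization (DMF). The two graphs have about $n^2$ free weights, while a matrix of rank $r$ has about $2nr$ degrees of freedom. One might therefore expect a well-learned DE to express the low-rank prior by itself.

This paper determines how far that expectation holds. We let an oracle choose both graphs after seeing the whole matrix, and we study the error of the regularized solution. For Gaussian low-rank matrices, the oracle fails beyond polylogarithmic rank for every missing pattern (Theorem~\ref{thm:all}) and beyond logarithmic rank for random patterns (Theorem~\ref{thm:random}). For a missing patch we find its asymptotic error at every rank (Theorem~\ref{thm:patch}). We then show that $n$ additional parameters, which turn the row Laplacian into a normalized one, raise the recoverable rank to nearly $n$ (Theorem~\ref{thm:nor}).

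Section~\ref{sec:pre} reviews earlier work. Section~\ref{sec:model} defines the oracle error, and Section~\ref{sec:theory} states the results and proves the bound for arbitrary patterns. Section~\ref{sec:end} concludes. The appendices contain the remaining proofs.

\section{Preliminary}\label{sec:pre}
\subsection{Related works}
\subsubsection{Graph-regularized matrix completion}
Row and column Dirichlet energies were combined with the nuclear norm in \cite{kal}, with low-rank factors in \cite{rao}, and with DMF in \cite{boy}. Recent work includes a nonconvex method with recovery guarantees \cite{wang} and a Riemannian solver \cite{lou}. These papers take the graphs as given and obtain low rank from a separate mechanism. Lower bounds such as \cite{mc2g} count the samples needed when the graphs are noisy side information. For AIR, \cite{air} derives the evolution of the singular values and studies the learned Laplacian when the matrix is held fixed. We know of no earlier error bound that holds simultaneously for all pairs of Laplacians.

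\subsubsection{Harmonic interpolation and convex hulls}
Minimizing a DE with prescribed values gives a harmonic function, which is an expectation under a stopped random walk \cite{zgl}. The normalized variant appears in \cite{zhou}. Harmonic interpolation can degenerate on geometric graphs when labels are scarce \cite{nsz}. In our setting the graphs are arbitrary and the labels may be abundant.

With a row graph alone and a missing patch, the completion is a convex combination of complete rows, as in synthetic control \cite{adh}. That case is governed by the threshold for random polytopes \cite{dfm,piv,bgp}: the convex hull of $N$ Gaussian points in $\R^r$ begins to contain a typical new point at $\ln N\sim r/2$. This is the origin of our constant $2$. The corresponding threshold for conic hulls is due to Wendel \cite{wendel}. These facts do not settle the case of two interacting graphs or of other patterns, where the convex weights change from entry to entry and range over the whole matrix. There we count the possible walks with Warren's theorem \cite{warren}, a tool applied to low-rank predictors in \cite{saj}.

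\subsection{What limits a learned regularizer: Training or expressiveness}
The authors of \cite{air} ask whether the Laplacians could be frozen at an ideal moment of training to obtain a better completion. We ask a question that comes before this one: \emph{does any pair of Laplacians yield a good completion of a generic low-rank matrix?} A negative answer cannot be repaired by a better parameterization or a better rule for learning the graphs.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. The Euclidean norm is $|\cdot|$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are taken entrywise. A \emph{cell} is a pair $z\in[n]^2$, and $P_\Omega$ sets the cells outside $\Omega$ to zero. Limits are taken as $n\to\infty$, and ``w.h.p.'' means with probability tending to one. The positive constants $C,c$ may depend on the fixed parameters $c_0$ and $p$ below. We use $\E$ for the data and $\Pw,\Ew$ for random walks.

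\section{Oracle Laplacian Regularization}\label{sec:model}
Let $1\le r=r(n)\le n$ and
\[
X^*=UV^\top/\sqrt r,
\]
where $U,V\in\R^{n\times r}$ have independent standard Gaussian entries. Their rows are denoted by $u_i$ and $v_j$. The observed set $\Omega\subset[n]^2$ is nonempty and independent of $X^*$. We assume $|\Omega^c|\ge c_0n^2$ for a fixed $c_0>0$; for random $\Omega$ this need only hold w.h.p.

\subsection{The best pair of graphs}
A \emph{Laplacian} is a matrix $L=D-A$, where $A$ is symmetric with positive off-diagonal entries and $D$ is its degree matrix. The parameterization $A=\exp(W+W^\top)/\mathbf 1^\top\exp(W)\mathbf 1$ of \cite{air} produces exactly these Laplacians. Given a pair $(\Lr,\Lc)$ and data $Y$, let $\widehat Y$ be the unique minimizer of
\begin{equation}\label{eq:model}
\|P_\Omega(X-Y)\|_F^2+\tr(X^\top\Lr X)+\tr(X\Lc X^\top).
\end{equation}
The regularization strengths are absorbed into the Laplacians. For $Y=X^*$ we call the minimizer $\widehat X$. Let $\cH$ be the closure of the set of all $\widehat X$ as the pair varies. The \emph{oracle error} is
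\[
\cE=\inf_{X\in\cH}\err(X),\qquad \err(X)=\frac{\|P_{\Omega^c}(X-X^*)\|_F^2}{|\Omega^c|}.
\]
Since $\err(0)\to1$ in probability (Appendix~\ref{app:tools}), $\err$ is asymptotically a relative error.

The AIR objective is \eqref{eq:model} with $X$ written as a product of full-width factors. At any depth and for any graphs, minimizing over the factors therefore gives $\widehat X$, and so does any stationary point with invertible factors. The closure allows the weights to vanish or diverge at arbitrary relative rates, which includes exact interpolation. The set $\cH$ also contains every stationary point obtained from a differentiable penalty on the squared row and column distances with positive partial derivatives: take those derivatives as the weights.

\subsection{Completion as a stopped random walk}
Let $R_t$ and $R'_t$ be independent continuous-time walks with generators $-\Lr$ and $-\Lc$, and put $Z_t=(R_t,R'_t)$. Run an independent Poisson clock of rate one, and let $\tau$ be its first tick at which $Z_t\in\Omega$. Then
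\begin{equation}\label{eq:walk}
\widehat Y(z)=\Ew_z\,Y(Z_\tau).
\end{equation}
Indeed, conditioning on the first jump or tick shows that the right side solves $P_\Omega(X-Y)+\Lr X+X\Lc=0$. In particular, $\|\widehat Y\|_\infty\le\|Y\|_\infty$.

\subsection{Normalized Laplacians}
The framework of \cite{air} permits a transformation of $X$ inside the DE, and leaves the learning of that transformation open. We consider $X\mapsto SX$ with $S$ positive and diagonal, which replaces $\Lr$ by $S\Lr S$. This is a multiple of a normalized Laplacian. For large $\lambda$ we can add loops to $A$ so that $D=\lambda S^{-2}$, and then
\[
S\Lr S=\lambda\,(\mathrm{Id}-D^{-1/2}AD^{-1/2}).
\]
We write $\cH^{\nor}$ and $\cE^{\nor}$ for the objects above when the oracle also chooses $S$.

\section{Theoretical Analysis of the Oracle Error}\label{sec:theory}
We show that (a) combinatorial Laplacians meet a rank barrier, which we locate more precisely as the pattern becomes more specific, and (b) normalized Laplacians do not. All upper bounds come from one construction, given in Appendix~\ref{app:upper}.

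\subsection{Every missing pattern has a polylogarithmic barrier}
\begin{thm}\label{thm:all}
For every pattern $\Omega$ and every $r\ge\ln n$, w.h.p.
\[
\cE\ge1-C\Big(\frac{\ln^4n}{r}\Big)^{1/6}-o(1).
\]
Conversely, if each column has at least $pn$ observed entries for a fixed $p>0$, and $r=o(\ln n)$, then $\cE\to0$ in probability.
\end{thm}

A direct union bound over the graphs is useless, since they have as many parameters as $X^*$ has entries. The next proposition replaces the graphs by short random descriptions.

\begin{prop}\label{prop:corr}
Let $r\ge\ln n$, let $M>0$ be deterministic, and let $Y$ be $X^*$ with its entries clipped to $[-M,M]$. W.h.p., uniformly in $\Omega$, all pairs of Laplacians satisfy
\[
\langle P_{\Omega^c}X^*,\widehat Y\rangle\le CMn^2(\ln n/r)^{1/6}.
\]
\end{prop}
\begin{proof}
Fix $\Omega$ and put $K=\lceil(r/\ln n)^{1/3}\rceil$.

\emph{Step 1: stopping at a random discovery.}
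The \emph{itinerary} of the row walk from $i$ is the list $i=i_0,i_1,\dots,i_K$ of its first $K+1$ distinct vertices, in order of discovery. Column itineraries are defined in the same way. Let $\kappa$ be uniform on $[K]$ and independent of everything else. Let $\sigma$ be the first time at which either walk reaches the vertex with index $\kappa$ in its itinerary.

Fix an itinerary for every row and every column. For $z=(i,j)\notin\Omega$, condition on the itineraries of $i$ and $j$ and set
\begin{align*}
\alpha(z,z')&=\Pw_z(\tau<\sigma,\ Z_\tau=z'\mid\text{itineraries}),\\
\beta(z,z')&=\Pw_z(\sigma<\tau,\ Z_\sigma=z'\mid\text{itineraries}).
\end{align*}
Set both to zero for $z\in\Omega$. These kernels are substochastic, and $\alpha(z,z)=0$. The event $Z_\sigma=(i_a,j_b)$ forces $\kappa=\max(a,b)$, so
\begin{equation}\label{eq:spread}
\beta(z,z')\le1/K.
\end{equation}
By \eqref{eq:walk} and the strong Markov property, $P_{\Omega^c}\widehat Y$ is the average of $\alpha Y+\beta\widehat Y$ over independently drawn itineraries. It thus suffices to bound
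\begin{equation}\label{eq:two}
\langle X^*,\alpha Y\rangle+M\|\beta^\top X^*\|_1
\end{equation}
for all Laplacians and all itineraries.

\emph{Step 2: counting the kernels.}
Round the entries of $\alpha$ and $\beta$ down to multiples of $n^{-3}$. On the event $\cG$ of Appendix~\ref{app:tools}, this changes \eqref{eq:two} by $O(Mn\sqrt{\ln n})$, which is negligible. We claim that at most $\exp(CnK^2\ln n)$ rounded pairs occur.

There are at most $n^{2nK}$ choices of itineraries. Fix one. Take as variables the degrees of the vertices in each itinerary and the weights between vertices of the same itinerary. There are at most $2n(K+1)^2$ of them.

For a starting cell $z$, form a Markov chain that records $\kappa$, the number of discoveries and the current position of each walk, and the outcome. The outcome is either undecided or says which of $\tau,\sigma$ came first and at which cell. Send the chain to a cemetery if a walk departs from its itinerary. Freeze a walk when it completes its itinerary; by then the outcome is decided. This chain has $O(K^7)$ states, is absorbed almost surely, and has rates that are affine in the variables. By Cramer's rule, each entry of $\alpha$ and $\beta$ is a ratio $F/G$ of polynomials of degree $O(K^7)$ with $G>0$. The rounded kernels are determined by the signs of the $O(n^7)$ polynomials $F-\ell n^{-3}G$, $0\le\ell\le n^3$. Warren's bound proves the claim. The family of rounded pairs does not depend on $X^*$.

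\emph{Step 3: the first term.}
Fix a rounded pair. Write $\alpha=\alpha'+\alpha''$, where $\alpha'$ keeps the pairs $(z,z')$ in different rows. The pairs kept by $\alpha''$ lie in different columns. For $B\subset[n]$, let $\alpha'_B$ keep the pairs for which the row of $z$ is in $B$ and the row of $z'$ is not. Then $\alpha'$ is four times the average of $\alpha'_B$ over all $B$.

The matrix $H=\alpha'_BY$ is supported on the rows in $B$, satisfies $\|H\|_\infty\le M$, and depends only on $V$ and $(u_k)_{k\notin B}$. Given these variables, $\langle X^*,H\rangle=\langle U,HV\rangle/\sqrt r$ is a centered Gaussian. Its variance is at most $9M^2n^3/r$ when $\|V\|\le3\sqrt n$. Put
\[
t=C_1n^2K\sqrt{\ln n/r}
\]
with $C_1$ large. A union bound over all sets $B$ and all rounded pairs gives $\langle X^*,\alpha'Y\rangle\le4Mt$ w.h.p. Exchanging rows and columns gives the same bound for $\alpha''$.

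\emph{Step 4: the second term.}
Let $f(U,V)=\|\beta^\top X^*\|_1$. The entries of $X^*$ are orthonormal in $L^2$. By Cauchy--Schwarz and \eqref{eq:spread},
\[
\E f\le\sum_{z'}\Big(\sum_z\beta(z,z')^2\Big)^{1/2}\le n\Big(\sum_{z,z'}\beta(z,z')^2\Big)^{1/2}\le\frac{n^2}{\sqrt K}.
\]
Every matrix $X$ satisfies $\|\beta^\top X\|_1\le\|X\|_1\le n\|X\|_F$. Hence $f$ is $n\|V\|/\sqrt r$-Lipschitz in $U$, and $\E_Uf$ is $2n^{3/2}/\sqrt r$-Lipschitz in $V$. Applying Gaussian concentration twice and a union bound, we get $f\le n^2/\sqrt K+2t$ for all rounded pairs w.h.p.

Thus \eqref{eq:two} is at most $CMn^2(K^{-1/2}+K\sqrt{\ln n/r})$. The choice of $K$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Take $M=7\sqrt{\ln n}$, so that $Y=X^*$ on $\cG$. The lower bound follows from Proposition~\ref{prop:corr} and
\begin{equation}\label{eq:expand}
\err(X)\ge\err(0)-2\langle P_{\Omega^c}X^*,X\rangle/|\Omega^c|,
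\end{equation}
and it passes to the closure $\cH$. The converse is proved in Appendix~\ref{app:upper}.
\end{proof}

Theorem~\ref{thm:all} includes irregular masks, such as the textural ones used in \cite{air}. The other two kinds of pattern considered there allow sharper statements.

\subsection{Randomly missing entries have a logarithmic barrier}
\begin{thm}\label{thm:random}
Let each entry be observed independently with a fixed probability $p\in(0,1)$. If $r\le2p^2\ln n$, then $\cE\to0$ in probability. If $r\ge\ln n$, then w.h.p.
\[
\cE\ge1-C(\ln n/r)^{1/7}-o(1).
\]
\end{thm}
\begin{proof}
See Appendices~\ref{app:random} and~\ref{app:upper}.
\end{proof}

From the same observations, nuclear norm minimization recovers $X^*$ exactly up to rank $n/\mathrm{polylog}(n)$ \cite{recht}. The barrier is therefore a property of the regularizer and not of the data.

\subsection{A missing patch has a sharp threshold}
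A \emph{patch} is a pattern with $\Omega^c=I\times J$, where $|I|/n$ and $|J|/n$ lie in $[c_0,1-c_0]$.

\begin{thm}\label{thm:patch}
For a patch and any $1\le r\le n$,
\[
\cE-\Big(1-\sqrt{\frac{2\ln n}{r}}\Big)_+^2\longrightarrow0\quad\text{in probability.}
\]
\end{thm}
\begin{proof}
See Appendices~\ref{app:patch} and~\ref{app:upper}.
\end{proof}

The optimum is approached with a vanishingly weak column graph, so the second graph brings no asymptotic gain. The oracle is not needed either. For $r=o(n)$, it suffices to fit each incomplete row by a convex combination of complete rows, using least squares on the observed columns, and to use the coefficients as edge weights (Appendix~\ref{app:upper}).

\subsection{Normalization removes the barrier}
\begin{thm}\label{thm:nor}
\leavevmode
\begin{enumerate}
\item If each column has at least $pn$ observed entries for a fixed $p>0$, and $r=o(n)$, then $\cE^{\nor}\to0$ in probability.
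\item If the entries are observed independently with probability $p=p(n)$ bounded away from one, and $r+\ln n=o(pn)$, then $\cE^{\nor}\to0$ in probability.
\item For a patch with $r\le(\frac12-\varepsilon)(n-|I|)$ and fixed $\varepsilon>0$, w.h.p.\ $\cE^{\nor}=0$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

For the patterns of part 1 and all ranks $\ln^4n\ll r\ll n$, the best combinatorial Laplacians are thus no better than guessing zero, while a normalized one has vanishing error. Part 2 needs only slightly more samples than $nr+n\ln n$. A combinatorial Laplacian forces the weights in \eqref{eq:walk} to sum to one. Normalization keeps them nonnegative but frees their sum.

\section{Conclusion}\label{sec:end}
A Dirichlet energy with combinatorial Laplacians acts as a low-rank prior only up to about logarithmic rank, however its graphs are learned. A learned diagonal transformation removes this restriction.

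The results are asymptotic, and they concern minimizers of the regularized problem and their limits. They do not bound the error of an iterate stopped before equilibrium, where the implicit bias of DMF \cite{arora} can still act. They do show that any success of AIR above the barrier, on generic low-rank data, must come from such an effect. Parts 1 and 2 of Theorem~\ref{thm:nor} establish that good normalized Laplacians exist, not that gradient descent finds them. We also leave open the best exponent in Theorem~\ref{thm:all} and the sharp constant in Theorem~\ref{thm:random}.

\appendix
\section{A Brief Review of the Tools}\label{app:tools}
\textbf{Gaussian estimates} \cite{versh}. An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2\ell^2)}$. Also $\E\|U\|\le\sqrt n+\sqrt r\le2\sqrt n$. Given $U$, the entries in row $i$ of $X^*$ are independent $N(0,|u_i|^2/r)$ variables. For $r\ge\ln n$, it follows that the event
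\[
\cG=\Big\{\|U\|,\|V\|\le3\sqrt n,\quad\max_i|u_i|,\max_j|v_j|\le3\sqrt r,\quad\|X^*\|_\infty\le7\sqrt{\ln n}\Big\}
\]
holds w.h.p. For every $r$, the entries of $X^*$ are orthonormal in $L^2$ and have fourth moments at most $9$. Two entries that share no row or column are independent. Chebyshev's inequality then gives $\err(0)\to1$.

\textbf{Warren's bound} (\cite{warren}; in this form, \cite[Theorem 6.2.1]{mat}). If $m\ge d\ge2$, then $m$ real polynomials of degree at most $\Delta$ in $d$ variables realize at most $(50\Delta m/d)^d$ sign vectors in $\{-,0,+\}^m$.

\textbf{Wendel's theorem} \cite{wendel}. The probability that $N$ independent standard Gaussian vectors in $\R^r$ lie in a common half-space bounded by a hyperplane through the origin is $2^{1-N}\sum_{k<r}\binom{N-1}{k}$.

\section{Proof of the Lower Bound in Theorem~\ref{thm:random}}\label{app:random}
The extra logarithms in Theorem~\ref{thm:all} come from the possibility that the walk stops at unusually large entries. For random $\Omega$, no pair of graphs can steer the walk to such a sparse set.

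\begin{prop}\label{prop:sparse}
W.h.p.\ $\Omega$ has the following property. Let $\delta\ge n^{-1/3}$, and let $E\subset[n]^2$ have at most $\delta n$ cells in each row and each column. Then for every pair of Laplacians, the walk started uniformly on $[n]^2$ satisfies
\[
\Pw(Z_\tau\in E)\le C\delta^{1/17}.
\]
\end{prop}
\begin{proof}
By Hoeffding's inequality and a union bound, w.h.p.\ every set of $b\le n^{1/10}$ rows is entirely unobserved in at most a fraction $(1-p)^b+n^{-1/3}$ of the columns. Assume this, and assume $\delta<1$. Put $b=\lceil\delta^{-1/17}\rceil$ and $K=b^4$, so that $2K^2<n$ for large $n$.

In this proof we observe the walks only at the ticks $1,2,\dots$, and we measure time in ticks. Each walk is then an irreducible Markov chain. The two chains are dependent through the clock. However, given the clock and one walk, the other walk is uniform at each tick, because its generator is symmetric. Let $\rho$ and $\rho'$ be the ticks at which the row chain and the column chain first show $K$ distinct states.

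\emph{Step 1: the walk stops early.}
Condition on the clock and the row walk. Let $k_1,\dots,k_K$ be the first distinct rows, and let $\Pi_a$ be the coordinate projection onto the columns unobserved in row $k_a$. If $\tau>\rho$, the column lies in that set at the first visit to each $k_a$. The probability of this is the mean entry of $y_K$, where
\[
y_0=\mathbf 1,\qquad y_a=\Pi_ae^{-t_a\Lc}y_{a-1},
\]
and $t_a$ is the real time elapsed between consecutive first visits. We have $0\le y_a\le1$, and the mean entry of $y_a$ is nonincreasing in $a$.

Use the norm $\|y\|_*^2=|y|^2/n$. A symmetric matrix $0\preceq Q\preceq\mathrm{Id}$ satisfies $\|y-Qy\|_*^2\le\|y\|_*^2-\|Qy\|_*^2$. Applying this to both factors gives $\sum_a\|y_a-y_{a-1}\|_*^2\le2$. Split $[K]$ into $b^3$ consecutive blocks of length $b$, and choose a block $B$ that contributes at most $2/b^3$. Let $a^*$ be its last index. If column $l$ is observed in a row $k_a$ with $a\in B$, then $y_a(l)=0$, and hence $y_{a^*}(l)\le\sum_{a'\in B}|y_{a'}(l)-y_{a'-1}(l)|$. Averaging over $l$ and using Cauchy--Schwarz,
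\[
\Pw(\tau>\rho)\le(1-p)^b+n^{-1/3}+\sqrt2/b\le C/b.
\]
We may also assume the transposed property of $\Omega$, which gives the same bound for $\rho'$.

\emph{Step 2: the early path consists of few stays.}
For a row $k$, let $N(k)$ consist of the rows that have probability at least $1/(2K)$ of being among the first $K$ distinct states of the chain started at $k$. Then $k\in N(k)$ and $|N(k)|\le2K^2$. A \emph{$k$-stay} begins at any visit to $k$ that is not already in a $k$-stay. It lasts while the chain remains in $N(k)$.

Call a stay \emph{successful} if the exit from $N(k)$ reaches a new state or occurs after $\rho$. Suppose a $k$-stay begins by time $\rho$, and let $F$ be the set of states seen so far, so $|F|\le K$. With conditional probability at least $1/2$, no element of $F\setminus N(k)$ is among the first $K$ distinct states counted from that moment. In that case the stay is successful.

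For each $k$, at most $K$ successful $k$-stays begin by time $\rho$. The expected number of $k$-stays beginning by then is therefore at most $2K\,\Pw(k\text{ is seen by time }\rho)$. Summing over $k$ gives at most $2K^2$ stays in expectation. Define $N'(l)$ and $l$-stays for columns in the same way.

\emph{Step 3: the early path misses $E$.}
Suppose the walk is at $(k,l)\in E$ at a tick no later than $\min(\rho,\rho')$. This tick lies in a $k$-stay and in an $l$-stay. Suppose the $k$-stay begins no earlier than the $l$-stay. At its first tick, the column then belongs to
\[
\bigcup_{l':\,(k,l')\in E}N'(l'),
\]
a set of size at most $2K^2\delta n$ determined by $k$. Condition on the clock and the row walk, and use the uniformity of the column and Step 2. This case has probability at most $4K^4\delta$. The other case is symmetric. Altogether,
\[
\Pw(Z_\tau\in E)\le C/b+8b^{16}\delta\le C\delta^{1/17}.\qedhere
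\]
\end{proof}

To prove the lower bound, let $E_t=\{z:|X^*(z)|>t\}$. Condition on $U$ for rows and on $V$ for columns. By Hoeffding's inequality, w.h.p.\ $E_t$ satisfies the hypothesis of Proposition~\ref{prop:sparse} with $\delta=2e^{-t^2/18}+n^{-1/3}$, for all integers $1\le t\le7\sqrt{\ln n}$. Let $Y$ be $X^*$ clipped at $M=(r/\ln n)^{1/42}$. By \eqref{eq:walk} and Jensen's inequality, on $\cG$,
\[
\frac{\|\widehat X-\widehat Y\|_F^2}{n^2}\le\sum_{\lfloor M\rfloor\le t\le7\sqrt{\ln n}}(t+1)^2\,\Pw(Z_\tau\in E_t)\le Ce^{-cM^2}+o(1).
\]
Together with Proposition~\ref{prop:corr}, this gives
\[
n^{-2}\langle P_{\Omega^c}X^*,\widehat X\rangle\le CM(\ln n/r)^{1/6}+Ce^{-cM^2}+o(1)\le C(\ln n/r)^{1/7}+o(1)
\]
for all pairs of Laplacians. Now apply \eqref{eq:expand}.\qed

\section{Proof of the Lower Bound in Theorem~\ref{thm:patch}}\label{app:patch}
Put $\theta=\sqrt{2\ln n/r}$. The bound is trivial for $r\le2\ln n$, and it follows from Theorem~\ref{thm:all} for $r\ge\ln^5n$. Assume $2\ln n\le r\le\ln^5n$. By Cauchy--Schwarz and $\err(0)\to1$, it suffices to show that w.h.p.\ all pairs of Laplacians satisfy
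\begin{equation}\label{eq:goal}
\frac{\langle P_{\Omega^c}X^*,\widehat X\rangle}{|I||J|}\le\theta+o(1).
\end{equation}
We first control the fluctuations caused by the clock.

\begin{lem}\label{lem:prod}
Let $L$ be a Laplacian and let $\Delta_1,\Delta_2,\dots$ be independent exponential variables of mean one. Put $T_m=(e^{-\Delta_mL})_{JJ}$ and $\bar T=\Ew T_1$. For all $x,y\in\R^J$,
\[
\sum_{m\ge1}\Ew\,\langle x,(T_m\cdots T_1-\bar T^m)y\rangle^2\le5|x|^2|y|^2.
\]
\end{lem}
\begin{proof}
Let $B=\mathrm{Id}-\bar T=(L(\mathrm{Id}+L)^{-1})_{JJ}$. Since $1-e^{-\Delta s}\le(1+\Delta)s/(1+s)$ for $s\ge0$, we have $0\preceq\mathrm{Id}-T_m\preceq(1+\Delta_m)B$. As $\Ew(1+\Delta_m)^2=5$, the variance of $\langle a,T_mb\rangle$ is at most $5\langle a,Ba\rangle\langle b,Bb\rangle$.

Put $y_0=y$ and $y_l=T_ly_{l-1}$. Then
\[
y_m-\bar T^my=\sum_{l=1}^m\bar T^{m-l}(T_l-\bar T)y_{l-1}
\]
is a sum of martingale differences. The sum in the lemma is therefore at most
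\[
5\sum_{h\ge0}\langle\bar T^hx,B\bar T^hx\rangle\cdot\sum_{l\ge0}\Ew\langle y_l,By_l\rangle.
\]
Since $T_{l+1}^2\preceq T_{l+1}$, we have $\Ew\langle y_l,By_l\rangle\le\Ew|y_l|^2-\Ew|y_{l+1}|^2$. The second sum is thus at most $|y|^2$. In the same way, the first is at most $|x|^2$.
\end{proof}

We work on $\cG$. For a standard Gaussian vector $g\in\R^r$ and $\Gamma\in\R^{r\times r}$, define
\[
h(x)=\max_{k\notin I}\langle x,u_k\rangle_+,\qquad\phi(\Gamma)=\E_g\,h(\Gamma^\top g),\qquad w=\phi(\mathrm{Id}).
\]
The function $h$ is convex, positively homogeneous and $3\sqrt r$-Lipschitz. Moreover, $\E w\le\sqrt{2r\ln n}=\theta r$, and $w$ is $\sqrt r$-Lipschitz in $U$. Hence $w\le\theta r+r^{3/4}$ w.h.p.

\emph{Step 1: splitting by the walk that exits first.}
Start the walk uniformly in $I\times J$. Let $\nu$ be the index of the first tick with $R\notin I$, and $\nu'$ that of the first tick with $R'\notin J$. Condition on the clock, whose gaps are $\Delta_m$, and take $L=\Lc$ in Lemma~\ref{lem:prod}. Define
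\[
Q_m=T_1\cdots T_{m-1}(e^{-\Delta_m\Lc})_{J,[n]},\qquad\Gamma_m=\frac{V_J^\top Q_mV}{|J|},\qquad\Gamma'_m=\frac{V_J^\top T_1\cdots T_mV_J}{|J|},
\]
where $V_J$ consists of the rows of $V$ in $J$. The entry $Q_m(j,l)$ is the probability that the column walk from $j$ has $\nu'\ge m$ and is at $l$ at tick $m$. Thus $q_m:=|J|^{-1}\sum_{j,l}Q_m(j,l)$ equals $\Pw(\nu'\ge m\mid\text{clock})$.

The left side of \eqref{eq:goal} is $\Ew[X^*(Z_0)X^*(Z_\tau)]$. Let $i$ be the initial row and $k\notin I$ the row at tick $\nu$. The walks are independent given the clock, so
\begin{equation}\label{eq:split}
\Ew[X^*(Z_0)X^*(Z_\tau);\ \nu\le\nu']=\frac1r\,\Ew[u_i^\top\Gamma_\nu u_k]\le\frac1r\,\Ew\,h(\Gamma_\nu^\top u_i).
\end{equation}

\emph{Step 2: the column walk cannot amplify.}
We claim that w.h.p.\ the following holds for every nonnegative $J\times[n]$ matrix $Q$ with row and column sums at most one. If $\Gamma=V_J^\top QV/|J|$ and $q=\sum_{j,l}Q(j,l)/|J|$, then
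\begin{equation}\label{eq:phi}
\|\Gamma\|\le C_0:=9/c_0,\qquad\phi(\Gamma)\le qw+Cr^{3/4}.
\end{equation}
The first bound follows from $\|Q\|\le1$.

For the second, the covariance operator of $v_jv_j^\top$ has norm $2$. The empirical second-moment operator of the $n$ matrices $v_jv_j^\top-\mathrm{Id}$ differs from it by $O(r^4/n)$ in expected squared Frobenius norm. Hence, w.h.p.,
\[
\Big\|\sum_ja_j(v_jv_j^\top-\mathrm{Id})\Big\|_F\le\sqrt{3n}\,|a|\qquad\text{for all }a\in\R^n.
\]
Let $a$ and $b$ be the row and column sums of $Q$. Put $D_a=|J|^{-1}\sum_ja_jv_jv_j^\top$, and define $D_b$ likewise. Then $\|D_a-q\,\mathrm{Id}\|_F\le C$. Since $(\sqrt s-\sqrt q)^2\le|s-q|$, it follows that $\|D_a^{1/2}-\sqrt q\,\mathrm{Id}\|_F\le Cr^{1/4}$, and the same holds for $D_b$.

By Cauchy--Schwarz, $(x^\top\Gamma y)^2\le(x^\top D_ax)(y^\top D_by)$. Thus $\Gamma=D_a^{1/2}OD_b^{1/2}$ with $\|O\|\le1$, and $\|\Gamma-qO\|_F\le Cr^{1/4}$. The convex function $\phi$ equals $w$ on orthogonal matrices, whose convex hull contains $O$. So $\phi(O)\le w$, and the Lipschitz bound on $h$ gives \eqref{eq:phi}.

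\emph{Step 3: few rows are atypical for a given matrix.}
Put $\epsilon=r^{-1/4}$. Fix an $\epsilon$-net $\cN$ of $\{\|\Gamma\|\le C_0\}$ in spectral norm, with $\ln|\cN|=O(r^2\ln r)$. Call $i\in I$ \emph{bad} for $\Gamma\in\cN$ if $h(\Gamma^\top u_i)>\phi(\Gamma)+r^{3/4}$. Condition on $(u_k)_{k\notin I}$, with norms at most $3\sqrt r$. The rows are then bad independently, each with probability at most $e^{-c\sqrt r}$, by Gaussian concentration. By Hoeffding's inequality, w.h.p.\ the fraction of bad rows is at most
\[
\eta=e^{-c\sqrt r}+n^{-1/3}
\]
for every $\Gamma\in\cN$. None of the events used so far involves the Laplacians.

\emph{Step 4: few matrices occur.}
The matrices $\bar\Gamma_m=V_J^\top\bar T^mV_J/|J|$ are positive semidefinite, decrease in $m$, and have trace at most $9r$. They are therefore covered by $O(r/\epsilon)$ balls of radius $\epsilon$ centered at members of the sequence. Applying Lemma~\ref{lem:prod} to the columns of $V_J$ gives
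\[
\sum_m\Ew\|\Gamma'_m-\bar\Gamma_m\|_F^2\le5(9r)^2.
\]
Also $\|\Gamma_m-\Gamma'_m\|\le9r\,\Pw(\nu'=m\mid\text{clock})$, and these bounds sum to $9r$. So $\|\Gamma'_m-\bar\Gamma_m\|$ and $\|\Gamma_m-\Gamma'_m\|$ are at most $\epsilon$, except at $O(r^2/\epsilon^2)$ indices in expectation. Consequently there is a set $\cN'\subset\cN$, depending on the clock, such that $\Ew|\cN'|=O(r^{5/2})$ and every $\Gamma_m$ and $\Gamma'_m$ is within $4\epsilon$ of $\cN'$.

\emph{Step 5: conclusion.}
Moving $\Gamma$ by $4\epsilon$ changes $h(\Gamma^\top u_i)$ and $\phi(\Gamma)$ by $O(r^{3/4})$. If $i$ is bad for no element of $\cN'$, then \eqref{eq:phi} gives $h(\Gamma_m^\top u_i)\le q_mw+Cr^{3/4}$ for all $m$. The other rows form a fraction at most $\eta|\cN'|$, and they satisfy $h(\Gamma_m^\top u_i)\le Cr$. Since $\eta r^{5/2}\to0$ and $\Ew q_\nu=\Pw(\nu\le\nu')$, the right side of \eqref{eq:split} is at most
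\[
\theta\,\Pw(\nu\le\nu')+o(1).
\]
On the event $\nu'<\nu$, exchange rows and columns and use $\Gamma'_m$ in place of $\Gamma_m$. This bounds its contribution by $\theta\,\Pw(\nu'<\nu)+o(1)$. The two bounds add up to \eqref{eq:goal}.\qed

\section{Proofs of the Upper Bounds}\label{app:upper}
Choose disjoint nonempty groups of rows $G_0,G_1,\dots,G_N$, such that $G_0$ has an observation in every column. Call the remaining rows \emph{free}. A group is \emph{empty} in column $j$ if it has no observation there. Fix $\omega\ge0$. Let $\bar X_{gj}$ be the mean of the observations of $G_g$ in column $j$, or $\omega\bar X_{0j}$ if $G_g$ is empty there. Given coefficients $c_{ig}\ge0$, let $X$ agree with $X^*$ on $\Omega$, and on $\Omega^c$ set
\begin{equation}\label{eq:construct}
X_{kj}=\bar X_{gj}\quad(k\in G_g),\qquad X_{ij}=\sum_{g=1}^Nc_{ig}\bar X_{gj}\quad(i\text{ free}).
\end{equation}

\begin{lem}\label{lem:construct}
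We have $X\in\cH^{\nor}$. If $\omega=1$ and $\sum_gc_{ig}=1$ for all free $i$, then $X\in\cH$.
\end{lem}
\begin{proof}
Since the sets are closed, we may assume $\omega>0$ and $\sum_gc_{ig}>0$. Let $S$ equal $\omega$ on $G_0$, one on the other groups, and $1/\sum_gc_{ig}$ on a free row $i$. In the second case of the lemma, $S=\mathrm{Id}$. Let $F_0$ be the fidelity term. Let $F_1,F_2,F_3$ be the energies of $SX$ for the following row graphs, in order:
\begin{enumerate}
\item a clique with unit weights on each group;
\item unit edges from every row of $G_0$ to every row of the other groups;
\item edges of weight $c_{ig}/|G_g|$ from each free row $i$ to every row of $G_g$, $g\ge1$.
\end{enumerate}
Let $F_4$ be the sum of the complete-graph energies of the rows of $SX$ and the columns of $X$. For $\eta_1,\dots,\eta_4>0$, the objective
\[
F_0+\eta_1\big(F_1+\eta_2(F_2+\eta_3(F_3+\eta_4F_4))\big)
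\]
is admissible.

Suppose $F,F'$ are nonnegative quadratic functions on an affine space and $F+F'$ is strictly convex. As $\eta\downarrow0$, the minimizer of $F+\eta F'$ tends to the minimizer of $F'$ on $\arg\min F$. Letting $\eta_1,\dots,\eta_4$ tend to zero in this order therefore minimizes $F_0,\dots,F_3$ successively. First, $F_0$ fixes the observations. Next, $F_1$ fills each nonempty group with its mean and makes each empty group constant in that column. Then $F_2$ sets this constant to $\omega\bar X_{0j}$, and $F_3$ gives the free rows in \eqref{eq:construct}.
\end{proof}

Except in the last paragraph, $G_1,\dots,G_N$ have a fixed common size $b$, the group $G_0$ has at least $\ln n$ observations in every column, and the coefficients depend only on $U$. A missing entry inside a group then has mean squared error at most $2$, for $\omega\in\{0,1\}$.

Fix a missing cell $(i,j)$ in a free row, and let $f_j$ be the fraction of $G_1,\dots,G_N$ that are empty in column $j$. Write $\bar X_{gj}=\langle\bar u_{gj},v_j\rangle/\sqrt r$, where $\bar u_{gj}$ is the corresponding average of rows of $U$. Then
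\begin{equation}\label{eq:mse}
m_{ij}:=\E(X_{ij}-X^*_{ij})^2=\frac1r\,\E\Big|\sum_gc_{ig}\bar u_{gj}-u_i\Big|^2.
\end{equation}
Put $e=u_i/|u_i|$ and $\zeta_g=b^{-1/2}\sum_{k\in G_g}\langle e,u_k\rangle$. Given $u_i$ and $\Omega$, the $\zeta_g$ are independent standard Gaussians. For a nonempty group,
\begin{equation}\label{eq:dec}
\bar u_{gj}=\zeta_ge/\sqrt b+\xi_g,
\end{equation}
where the $\xi_g$ are centered, independent of each other and of all $\zeta_{g'}$, and satisfy $\E|\xi_g|^2\le r$.

\textbf{Convex weights.}
Let $\omega=1$, fix $\gamma\ge1$, and let $N\to\infty$. Put weight $1/s$ on the $s=\lceil\ln N\rceil$ groups whose $\zeta_g$ is nearest to $t=\gamma\sqrt b\,|u_i|$. Let $d$ be the largest of these $s$ distances, and let $\pi$ be the fraction of the selected groups that are nonempty in column $j$. The selected set is uniformly distributed given $u_i$, so $\pi$ is independent of $u_i$. We claim that
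\begin{equation}\label{eq:convex}
\sqrt{m_{ij}}\le\|\gamma\pi-1\|_{L^2}+\Big(\gamma-\sqrt{\frac{2\ln N}{br}}\Big)_++o(1),
\end{equation}
uniformly in $r$.

By \eqref{eq:dec}, the vector in \eqref{eq:mse} is a sum of four terms: $(\gamma\pi-1)u_i$, a vector of norm at most $d/\sqrt b$, the weighted sum of the $\xi_g$, and $(1-\pi)\bar u_{0j}$. The last two have $L^2$ norms at most $\sqrt{r/s}$ and $\sqrt{r/\ln n}$. It remains to bound $d$.

Put $a=\sqrt{2\ln N}$, fix $\epsilon\in(0,1)$, and condition on $u_i$. The interval of length $\epsilon$ starting at $\min(t,(1-\epsilon)a)$ contains at least $N^\epsilon$ of the $\zeta_g$ in expectation, for large $N$. It contains at least $s$ of them except with probability $e^{-cN^\epsilon}$, and then $d\le(t-a)_++\epsilon(1+t)$. In every case, $d\le t+\max_g|\zeta_g|$. Since $\epsilon$ is arbitrary,
\[
\|d\|_{L^2}\le\|(t-a)_+\|_{L^2}+o(\sqrt r)\le(\gamma\sqrt{br}-a)_++o(\sqrt r).
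\]
For the last inequality, use $\E(|u_i|-\sqrt r)^2\le2$ if $r\ge a$, and $(t-a)_+\le t^2/a$ if $r<a$. This proves \eqref{eq:convex}.

\textbf{Conic weights.}
Let $\omega=0$, $\gamma>0$, and $c_{ig}=2\gamma\sqrt b\,|u_i|(\zeta_g)_+/N$. By \eqref{eq:dec}, given $u_i$, the term $c_{ig}\bar u_{gj}$ of a nonempty group has mean $\gamma u_i/N$ and second moment at most $8\gamma^2br|u_i|^2/N^2$. These terms are conditionally independent. Hence, given $\Omega$,
\begin{equation}\label{eq:conic}
m_{ij}\le\big(1-\gamma(1-f_j)\big)^2+8\gamma^2(1-f_j)\,br/N.
\end{equation}

\begin{proof}[Proof of the converse in Theorem~\ref{thm:all} and of Theorem~\ref{thm:nor}(1)]
Fix $b$, and take $\gamma=1$, $N=\lfloor\sqrt{rn}\rfloor$ and $|G_0|=\lceil16\ln n/p\rceil$. The groups occupy $o(n)$ rows. If they are chosen at random, $G_0$ has at least $\ln n$ observations in every column w.h.p.\ by Chernoff's bound, and each $f_j$ has mean at most $(1-p)^b$. So some choice has this property of $G_0$ and satisfies $n^{-1}\sum_jf_j\le2(1-p)^b$.

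We have $\E(1-\pi)^2\le f_j$. For $r=o(\ln n)$, \eqref{eq:convex} gives $\limsup\E\cE\le C(1-p)^b$. For $r=o(n)$, \eqref{eq:conic} gives the same bound for $\cE^{\nor}$. Let $b\to\infty$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:random} and of Theorem~\ref{thm:nor}(2)]
Take $b=1$, $\gamma=1/p$ and $|G_0|=\lceil16\ln n/p\rceil$. W.h.p.\ $G_0$ has the required observations, and this event is independent of the pattern in the other rows.

For Theorem~\ref{thm:random}, take $N=\lfloor n/\ln n\rfloor$. Then $\E(\pi/p-1)^2\le1/(ps)$, so the right side of \eqref{eq:convex} tends to zero when $r\le2p^2\ln n$.

For Theorem~\ref{thm:nor}(2), take $N=\lceil\sqrt{rn/p}\,\rceil$. The mean of \eqref{eq:conic} over $\Omega$ is at most $9r/(pN)\le9\sqrt{r/(pn)}\to0$. In both cases the groups occupy $o(n)$ rows, and Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:patch} and of Theorem~\ref{thm:nor}(3)]
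Let $G_0$ consist of $\lceil\ln n\rceil$ complete rows, and let the other complete rows be singleton groups. With $\gamma=1$ we have $\pi=1$, so \eqref{eq:convex} gives
\[
\E\cE\le\E\err(X)\le(1-\sqrt{2\ln n/r})_+^2+o(1).
\]
Both $\cE$ and $\err(X)$ are nonnegative and satisfy the matching lower bound w.h.p. Their differences from $(1-\sqrt{2\ln n/r})_+^2$ therefore tend to zero in probability.

If $r=o(n)$, all singular values of $V_J/\sqrt{|J|}$ and $V_{J^c}/\sqrt{|J^c|}$ are $1+o(1)$ w.h.p.\ \cite{versh}. The convex weights that fit best on the observed columns $J^c$ are then optimal on $J$ up to a factor $1+o(1)$. This proves the claim made after Theorem~\ref{thm:patch}.

For Theorem~\ref{thm:nor}(3), let $G_0$ be one complete row and let the other $N=n-|I|-1$ complete rows be singletons. By Wendel's theorem, w.h.p.\ their vectors $u_k$ lie in no half-space, so their conic hull is $\R^r$. Choose $c_{ik}\ge0$ with $\sum_kc_{ik}u_k=u_i$ for every $i\in I$. Lemma~\ref{lem:construct} then gives $X^*\in\cH^{\nor}$.
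\end{proof}

\end{document}
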